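# REGULARIZATION OF NONMONOTONE EQUILIBRIUM PROBLEMS WITH QUASICONVEX BIFUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Konnov proved that a coercivity condition makes the regularization method well defined and subsequentially convergent for equilibrium bifunctions that are upper semicontinuous in the first variable and convex in the second. We extend this theorem to quasiconvex bifunctions whose minimal values over the level sets of the regularizer depend convexly on the level. For continuous regularizers, this one-dimensional condition determines exactly which classes of lower semicontinuous quasiconvex functions, closed under nonnegative scaling and addition of constants, are admissible. In Euclidean spaces, it can be enforced for all smooth quasiconvex bifunctions whose critical points are nondegenerate minima by reparametrizing a strongly convex regularizer. Finally, we give a modified perturbed problem that coincides with the usual one for convex data and retains all of Konnov's conclusions when convexity of the bifunction is replaced by explicit quasiconvexity.

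*2020 Mathematics Subject Classification.* 49J40, 47J20, 90C26, 90C33.

*Key words and phrases.* Equilibrium problems, nonmonotone bifunctions, quasiconvexity, regularization method, value function.

## 1. Introduction and preliminaries

Throughout, $K$ is a nonempty convex subset of a real Hausdorff topological vector space $E$, and $f:K\times K\to R$ vanishes on the diagonal. The equilibrium problem (EP) asks for a point $x^*\in K$ with

$$f(x^*,y)\ge 0\quad\forall y\in K. \tag{1.1}$$

Its solution set is denoted by $S$. Given a function $\mu:K\to R$ and a number $\varepsilon>0$, the regularization method replaces (1.1) by the problem of finding $z\in K$ with

$$f_\varepsilon(z,y):=f(z,y)+\varepsilon[\mu(y)-\mu(z)]\ge0\quad\forall y\in K. \tag{1.2}$$

We write $Z_\varepsilon$ for the solution set of (1.2).

Konnov (Ref. [14], Theorem 3.2) justified this method without monotonicity. He assumed that $E$ is Euclidean, $K$ is closed, $f(\cdot,y)$ is upper semicontinuous, $f(x,\cdot)$ is convex, $\mu$ is strongly convex, and the coercivity condition **(H)** of Section 2 holds. Then $S$ and all the sets $Z_\varepsilon$ are nonempty, the regularized solutions are bounded, and their limit points as $\varepsilon\to0$ belong to $S$. Konnov and Dyabilkin (Ref. [16]) admitted convex regularizers that are not strongly convex. Regularized penalty methods in Banach spaces were studied in Refs. [15], [3]. To our knowledge, the results on (1.2) in this line of work all use the convexity of $f(x,\cdot)$.

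Existence theorems for (1.1) need less. Explicit quasiconvexity of $f(x,\cdot)$ is enough; see Ref. [14], Remark 2.6, and Refs. [4], [7]. The difficulty with (1.2) is that adding a convex function can destroy quasiconvexity, so the Ky Fan inequality (Ref. [10]) no longer applies to $f_\varepsilon$. A related question, whether a proximal method of Ref. [12] is well defined for strongly quasiconvex bifunctions, was recently raised in Ref. [8].

We keep the upper semicontinuity and coercivity assumptions and determine how much convexity is needed. The central object is the function of one variable

$$v_x(t)=\inf\{f(x,y)\mid y\in K,\ \mu(y)\le t\}.$$

For quasiconvex $f(x,\cdot)$ and a quasiconvex $\mu$ with compact level sets, we prove the following.

1. If the functions $v_x$ are convex, then all of Konnov's conclusions hold for the unchanged problem (1.2) (Theorem 3.2). This includes all convex $f(x,\cdot)$ and $\mu$, as well as cases where $f_\varepsilon$ violates the hypotheses of the Ky Fan inequality.
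2. For continuous $\mu$, the condition is also necessary for a class of lower semicontinuous functions $f(x,\cdot)$ to be admissible, provided the class is closed under nonnegative scaling and addition of constants. This remains so if errors $o(\varepsilon)$ are allowed in (1.2) (Theorem 3.3).
3. Let $E$ be Euclidean, $K$ closed and $\mu$ strongly convex. If $f$ is smooth and the critical points of each $f(x,\cdot)$ are nondegenerate minima, then the condition holds for another strongly convex regularizer with the same level sets (Corollary 4.2).
4. For general explicitly quasiconvex $f(x,\cdot)$ and convex $\mu$, problem (1.2) may be unsolvable. A modified problem, equivalent to (1.2) when the $v_x$ are convex, is always solvable and has the same convergence property (Theorem 5.1).

In optimization, convexity of the value function is the classical link between constrained and penalized problems. Refs. [17], [13] discuss how this link fails in nonconvex regularization. There, however, the penalized problem remains solvable by compactness. For EPs, solvability itself is at stake and requires a topological argument.

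## 2. Coercivity and convexity conditions

A function on $K$ is *quasiconvex* if its lower level sets are convex. A quasiconvex function $\varphi$ is *explicitly quasiconvex* if $\varphi(y)<\varphi(u)$ implies $\varphi<\varphi(u)$ on the open segment between $u$ and $y$. Put

$$W_t=\{y\in K\mid\mu(y)\le t\},$$

$$P(x)=\{y\in K\mid f(x,y)<0\},\qquad M(x)=\{y\in K\mid \mu(y)<\mu(x)\}.$$

Our basic assumptions are as follows.

**(A)** *The function $f(\cdot,y)$ is upper semicontinuous for every $y\in K$, and $x\notin\operatorname{conv}P(x)$ for every $x\in K$. The sets $W_t$ are convex and compact.*

The requirement $x\notin\operatorname{conv}P(x)$ is the diagonal quasiconvexity of Ref. [19]. It holds whenever $f(x,\cdot)$ is quasiconvex. Under **(A)**, the function $\mu$ is lower semicontinuous and attains its minimal value $m$, and the sets $M(x)$ are convex.

We use the Fan–Browder theorem (Ref. [6]) in the following form.

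**Proposition 2.1.** Let $X\subset E$ be nonempty, convex and compact. Let $T(x)$ be a nonempty subset of $X$ for each $x\in X$, and let $\{x\in X\mid y\in T(x)\}$ be open in $X$ for each $y\in X$. Then $x\in\operatorname{conv}T(x)$ for some $x\in X$.

The coercivity condition is that of Ref. [14], without the strong convexity of $\mu$.

**(H)** *For some number $r$, every $x\in K\setminus W_r$ admits a point $u\in M(x)$ with $f(x,u)\le0$.*

Necessarily $r\ge m$. The *profile* of a function $\varphi:K\to R$ is the function $t\mapsto\inf_{W_t}\varphi$ on $[m,\infty)$. It may take the value $-\infty$, and we call it convex if its epigraph is convex. Thus $v_x$ is the profile of $f(x,\cdot)$.

**(V)** *For some $\rho>r$, where $r$ is the number in* **(H)**, *the profile $v_x$ is convex for all $x\in W_\rho$.*

A sufficient condition for convexity of $v_x$ is that the pair $(f(x,\cdot),\mu)$ be convexlike in the sense of Ref. [9]. This means that for all $y_1,y_2\in K$ and $\alpha\in(0,1)$ there is $y\in K$ with

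$$f(x,y)\le(1-\alpha)f(x,y_1)+\alpha f(x,y_2),\qquad \mu(y)\le(1-\alpha)\mu(y_1)+\alpha\mu(y_2). \tag{2.1}$$

To see this, take infima over $y_i\in W_{t_i}$. In particular, all profiles $v_x$ are convex when $f(x,\cdot)$ and $\mu$ are convex. Hence the hypotheses of Ref. [14], Theorem 3.2, imply **(A)**, **(H)** and **(V)**. The converse is false.

**Example 2.2.** Let $K$ be a closed convex cone in a Euclidean space, $\mu=\|\cdot\|^p$, and $f(x,y)=h(x,y)-h(x,x)$. Suppose that $h(x,\cdot)$ is continuous and positively homogeneous of degree $\beta\in(0,p]$. Then

$$v_x(t)=t^{\beta/p}\min_{W_1}h(x,\cdot)-h(x,x).$$

This function is convex, because the minimum is nonpositive.

For instance, take $K=R^2$, $p=2$, $a=(1,0)$, and

$$h(x,y)=\langle x-a,y\rangle\,|\langle x-a,y\rangle|.$$

The functions $f(x,\cdot)$ are quasiconvex, and **(H)** holds with $r=1$ and $u=a$. Thus **(A)**, **(H)** and **(V)** hold.

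However, $f_\varepsilon$ is not even diagonally quasiconvex for any $\varepsilon\in(0,1)$. Choose $x_0\ne0$ with $\langle x_0-a,x_0\rangle=0$ and $\|x_0-a\|^2>\varepsilon$. Then choose $x$ close to $x_0$ with $\langle x-a,x\rangle<0$. The quadratic form $q(y)=\varepsilon\|y\|^2-\langle x-a,y\rangle^2$ is indefinite, $q(x)>0$, and $f_\varepsilon(x,y)=q(y)-q(x)$ for $y$ near $x$. A small vector $d\ne0$ that is $q$-orthogonal to $x$ therefore satisfies $f_\varepsilon(x,x\pm d)=q(d)<0$.

We shall work on the set of *efficient points*

$$\Gamma=\{x\in K\mid P(x)\cap M(x)=\emptyset\},$$

which does not depend on $\varepsilon$. For $\varepsilon>0$, set

$$O_\varepsilon^+=\{x\in\Gamma\mid f_\varepsilon(x,y)<0\text{ for some }y\in P(x)\},$$

$$O_\varepsilon^-=\{x\in\Gamma\mid f_\varepsilon(x,y)<0\text{ for some }y\in M(x)\}.$$

Under **(A)**, for fixed $y$, each of the conditions $y\in P(x)$, $y\in M(x)$ and $f_\varepsilon(x,y)<0$ defines an open set of points $x\in K$. Hence $\Gamma$ is closed in $K$, and $O_\varepsilon^\pm$ are open in $\Gamma$. The set $\{y\mid f_\varepsilon(x,y)<0\}$ contains $P(x)\cap M(x)$ and is contained in $P(x)\cup M(x)$. Therefore

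$$Z_\varepsilon=\Gamma\setminus(O_\varepsilon^+\cup O_\varepsilon^-). \tag{2.2}$$

Moreover, **(H)** gives

$$\Gamma\setminus W_r\subset O_\varepsilon^-. \tag{2.3}$$

**Lemma 2.3.** Let **(A)** hold, and let $v_x$ be convex for some $x\in K$.

(a) If $P(x)\neq\emptyset$ and $f(x,u)\le0$, then $P(x)\cap W_t\ne\emptyset$ for every $t>\mu(u)$.

(b) For every $\varepsilon>0$, we have $x\notin O_\varepsilon^+\cap O_\varepsilon^-$.

*Proof.* (a) Take $y\in P(x)$. If $\mu(y)\le t$, we are done. Otherwise $t=(1-\alpha)\mu(u)+\alpha\mu(y)$ with $\alpha\in(0,1)$, and

$$v_x(t)\le(1-\alpha)f(x,u)+\alpha f(x,y)<0.$$

(b) Suppose that $x$ lies in both sets. Then $f_\varepsilon(x,u)\le-\delta$ and $f_\varepsilon(x,y)\le-\delta$ for some $u\in M(x)$, $y\in P(x)$ and $\delta>0$. Since $x\in\Gamma$, we have $\mu(u)<\mu(x)\le\mu(y)$. The convex function

$$h(t)=v_x(t)+\varepsilon[t-\mu(x)] \tag{2.4}$$

is at most $-\delta$ at $\mu(u)$ and at $\mu(y)$, and hence between these points. But $x\in\Gamma$ gives $v_x(t)\ge0$ for $m\le t<\mu(x)$. Thus $\varepsilon[t-\mu(x)]\le-\delta$ for all $t\in[\mu(u),\mu(x))$, which fails for $t$ close to $\mu(x)$. □

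The next statement is a connectedness property of $\Gamma$, in the spirit of Browder's continuation theorem (Ref. [5]). Its proof uses the convexity properties of $f$ and $\mu$ separately and never adds the two functions.

**Proposition 2.4.** Let **(A)** hold, let $\rho\ge m$, and let $\Gamma\cap W_\rho=C_1\cup C_2$ with $C_1,C_2$ closed. Suppose that

$$P(x)\cap W_\rho\ne\emptyset\quad\forall x\in C_1,\qquad M(x)\ne\emptyset\quad\forall x\in C_2.$$

Then $C_1\cap C_2\ne\emptyset$.

*Proof.* Suppose not. Since $X=W_\rho$ is a compact Hausdorff space, there are disjoint sets $U_1\supset C_1$ and $U_2\supset C_2$ that are open in $X$. Define subsets of $X$ by

$$T(x)=\begin{cases}P(x)\cap X,&x\in U_1,\\ M(x),&x\in U_2,\\ P(x)\cap M(x),&x\in X\setminus(U_1\cup U_2).\end{cases}$$

We always have $T(x)\supset P(x)\cap M(x)$, so $T(x)\neq\emptyset$ for $x\in X\setminus\Gamma$. For $x\in X\cap\Gamma$, the set $T(x)$ is nonempty by hypothesis.

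Fix $y\in X$. The sets $V_1=\{x\in X\mid y\in P(x)\}$ and $V_2=\{x\in X\mid y\in M(x)\}$ are open in $X$. So is

$$\{x\in X\mid y\in T(x)\}=(U_1\cap V_1)\cup(U_2\cap V_2)\cup(V_1\cap V_2).$$

Proposition 2.1 yields a point $x\in\operatorname{conv}T(x)$. Then $x\in\operatorname{conv}P(x)$ or $x\in\operatorname{conv}M(x)=M(x)$, and both are impossible. □

## 3. Regularization method

We begin with the solvability of the perturbed problems.

**Theorem 3.1.** Under **(A)**, **(H)** and **(V)**, the set $Z_\varepsilon$ is nonempty for every $\varepsilon>0$.

*Proof.* Take $\rho$ from **(V)** and suppose that $Z_\varepsilon=\emptyset$. The sets $C_1=O_\varepsilon^+\cap W_\rho$ and $C_2=O_\varepsilon^-\cap W_\rho$ are open in the compact set $\Gamma\cap W_\rho$. They cover it by (2.2) and are disjoint by Lemma 2.3(b). Hence both are closed.

By (2.3), we have $C_1\subset W_r$. For $x\in C_1$, Lemma 2.3(a) with $u=x$ and $t=\rho$ thus gives $P(x)\cap W_\rho\ne\emptyset$. For $x\in C_2$, the set $M(x)$ is nonempty by definition. Proposition 2.4 now shows that $C_1$ meets $C_2$, a contradiction. □

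Our main result follows.

**Theorem 3.2.** Assume **(A)**, **(H)** and **(V)**. Then:

(i) $S\cap W_r\neq\emptyset$;

(ii) for every $\varepsilon>0$, the set $Z_\varepsilon$ is a nonempty compact subset of $W_r$;

(iii) if $\varepsilon_k\to0$ and $z^k\in Z_{\varepsilon_k}$, then $\{z^k\}$ has cluster points, and all of them belong to $S\cap W_r$.

*Proof.* Assertion (ii) follows from Theorem 3.1, (2.2) and (2.3). Since $W_r$ is compact, $\{z^k\}$ has cluster points, and they lie in $W_r$. Let $\bar z$ be one of them. By (1.2),

$$f(z^k,y)\ge-\varepsilon_k[\mu(y)-m]\quad\forall y\in K. \tag{3.1}$$

Suppose that $f(\bar z,y)<-\delta$ for some $y\in K$ and $\delta>0$. Upper semicontinuity gives $f(z^k,y)<-\delta$ for infinitely many $k$, contrary to (3.1). This proves (iii). Assertion (i) follows from (ii) and (iii). □

The theorem applies, in particular, in a reflexive Banach space with its weak topology.

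We next show that convexity of the profile is the exact requirement on a class of functions $f(x,\cdot)$. Let $\mathcal F$ be a family of lower semicontinuous quasiconvex functions $K\to R$ such that $a\varphi+b\in\mathcal F$ whenever $\varphi\in\mathcal F$, $a\ge0$ and $b\in R$. We call $f$ an *$\mathcal F$-bifunction* if it vanishes on the diagonal, satisfies **(A)** and **(H)**, and has $f(x,\cdot)\in\mathcal F$ for all $x\in K$. The best attainable accuracy in (1.2) is

$$e_f(\varepsilon)=\inf_{z\in K}\,\sup_{y\in K}\,[-f_\varepsilon(z,y)]\ge0.$$

**Theorem 3.3.** Let $\mu$ be continuous with convex compact level sets. The following are equivalent:

(a) every member of $\mathcal F$ has a convex profile;

(b) assertions (i)–(iii) of Theorem 3.2 hold for every $\mathcal F$-bifunction;

(c) $\liminf_{\varepsilon\searrow0}e_f(\varepsilon)/\varepsilon=0$ for every $\mathcal F$-bifunction $f$.

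*Proof.* Theorem 3.2 shows that (a) implies (b). Under (b), we have $e_f\equiv0$, so (c) holds.

Suppose that some $\varphi\in\mathcal F$ has a nonconvex profile $v$. By compactness, the infima defining $v$ are attained. There are $m\le t_1<t_2$ and $\alpha_0\in(0,1)$ such that $t_0=(1-\alpha_0)t_1+\alpha_0t_2$ satisfies

$$v(t_0)>(1-\alpha_0)v(t_1)+\alpha_0v(t_2).$$

For $\alpha\in(0,\alpha_0)$ close to $\alpha_0$, both numbers

$$\delta=v(t_0)-(1-\alpha)v(t_1)-\alpha v(t_2),\qquad \eta=t_0-(1-\alpha)t_1-\alpha t_2$$

are positive. Choose $y_i\in W_{t_i}$ with $\varphi(y_i)=v(t_i)$ for $i=1,2$, and define

$$w(x)=\max\{t_0-\mu(x),0\},\qquad f(x,y)=w(x)[\varphi(y)-\varphi(x)].$$

Then $f(x,\cdot)\in\mathcal F$. The function $f(\cdot,y)$ is upper semicontinuous, being the product of a nonnegative continuous function and a finite upper semicontinuous one. Since $f(x,\cdot)\equiv0$ for $x\notin W_{t_0}$, condition **(H)** holds with $r=t_0$. Thus $f$ is an $\mathcal F$-bifunction.

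Let $z\in K$ and $0<\varepsilon\le\delta$. If $w(z)>0$, then $\varphi(z)\ge v(t_0)$. Hence, in all cases,

$$\begin{aligned}(1-\alpha)f_\varepsilon(z,y_1)+\alpha f_\varepsilon(z,y_2)&\le-\delta w(z)+\varepsilon[t_0-\eta-\mu(z)]\\&\le-(\delta-\varepsilon)w(z)-\varepsilon\eta\le-\varepsilon\eta.\end{aligned}$$

So $e_f(\varepsilon)\ge\eta\varepsilon$ for all $\varepsilon\in(0,\delta]$, and (c) fails. □

Theorem 3.3 concerns classes of bifunctions. It does not assert that **(V)** is necessary for each individual problem.

## 4. Choice of the regularizing function

Conditions **(A)** and **(H)** depend on $\mu$ only through its level sets, whereas **(V)** also depends on how these sets are labelled. We use this freedom to enforce **(V)**. In this section, $E$ is Euclidean, $K$ is closed, and $\mu:E\to R$ is strongly convex with constant $\kappa>0$, that is, $\mu-\frac\kappa2\|\cdot\|^2$ is convex.

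Let $c:[m,\infty)\to[0,\infty)$ be continuous. We call $\varphi:K\to R$ *$c$-convexifiable* if, for every unit-speed segment $y(s)$, $0\le s\le d$, in $K$, there is a positive Lipschitz function $\omega$ on $[0,d]$ such that

$$|\omega'(s)|\le c(\mu(y(s)))\,\omega(s)\quad\text{a.e.} \tag{4.1}$$

and $\varphi(y(s))$ is a convex function of the parameter $\tau=\int_0^s\omega$. This is a quantitative relative of the B-vexity of Ref. [2]. For $c=0$ it is convexity.

A nonsmooth example is a ratio $p/q$, where $p:E\to R$ is convex and $q$ is affine and positive on $K$. With $\omega=q^{-2}$, its derivative in $\tau$ is $p'q-pq'$, which is nondecreasing. Here any $c$ with $c(\mu(y))\ge2\|\nabla q\|/q(y)$ on $K$ will do.

Define

$$\theta(t)=\int_m^t\exp\Big(\frac1{4\kappa}\int_m^\sigma c(\xi)^2\,d\xi\Big)d\sigma,\qquad \nu=\theta\circ\mu\quad\text{on }K. \tag{4.2}$$

For constant $c>0$, the function $\nu$ is an increasing affine transform of $\exp(c^2\mu/(4\kappa))$. Exponential transformations are a classical means of convexifying a single function; see Ref. [1]. Here we transform the regularizer to compensate for the nonconvexity of $f$, which is left unchanged.

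**Theorem 4.1.** Assume **(A)** and **(H)**. Suppose that, for some $\rho>r$, the function $f(x,\cdot)$ is $c$-convexifiable for every $x\in W_\rho$. Then $\nu$ is strongly convex on $K$ and has the same level sets as $\mu$, and assertions (i)–(iii) of Theorem 3.2 hold with $\nu$ in place of $\mu$ in (1.2).

*Proof.* We have $\theta'\ge1$ and $\theta''=c^2\theta'/(4\kappa)$. Thus $\theta(t)-t$ is convex and nondecreasing, so $\nu-\mu$ is convex and $\nu$ is strongly convex. Since $\theta$ is an increasing bijection of $[m,\infty)$ onto $[0,\infty)$, conditions **(A)** and **(H)** hold for $\nu$, with $\theta(r)$ in place of $r$.

Fix $x\in W_\rho$ and distinct $y_1,y_2\in K$. Let $y(s)$ parametrize the segment between them with unit speed, and let $\omega$ and $\tau$ correspond to $f(x,\cdot)$. Put $g(s)=\mu(y(s))$ and $n=\theta\circ g$. Both functions are convex and Lipschitz, and $g''\ge\kappa$ a.e. Hence, almost everywhere,

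$$n''\ge\theta'(g)\Big[\frac{c(g)^2(g')^2}{4\kappa}+\kappa\Big]\ge c(g)\,\theta'(g)\,|g'|=c(g)\,|n'|.$$

The singular part of the second derivative of a convex function is nonnegative, so $n''\ge c(g)|n'|$ also holds in the sense of measures. By (4.1),

$$\Big(\frac{n'}{\omega}\Big)'=\frac1\omega\Big(n''-n'\frac{\omega'}{\omega}\Big)\ge0.$$

Therefore $\nu$ and $f(x,\cdot)$ are convex functions of the same parameter $\tau$ on this segment. Let $\tau_1,\tau_2$ be the parameters of $y_1,y_2$. The point with parameter $(1-\alpha)\tau_1+\alpha\tau_2$ satisfies (2.1) with $\nu$ in place of $\mu$. So **(V)** holds for $\nu$ at the level $\theta(\rho)$, and Theorem 3.2 applies. □

**Corollary 4.2.** Let $f(\cdot,y)$ be upper semicontinuous for each $y\in K$, and let **(H)** hold. Suppose that:

(a) each $f(x,\cdot)$ is the restriction of a quasiconvex $C^2$ function on an open convex set containing $K$;

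(b) $\nabla_yf$ and $\nabla^2_{yy}f$ are continuous on $K\times K$;

(c) $\nabla^2_{yy}f$ is positive definite at every point of $K\times K$ where $\nabla_yf=0$.

Then the conclusions of Theorem 4.1 hold for a regularizer $\nu$ of the form (4.2).

*Proof.* Condition **(A)** holds. Fix $\rho>r$, and write $G=\nabla_yf(x,y)$ and $Q=\nabla^2_{yy}f(x,y)$. For each $t\ge m$, the set of $(x,y)\in W_\rho\times W_t$ at which $Q$ is not positive definite is compact, and $G\neq0$ on it. Hence $2\|Q\|/\|G\|$ is bounded on this set. Since these sets increase with $t$, we can choose the bound $c(t)\ge0$ to be continuous in $t$.

We claim that, for $x\in W_\rho$, $y\in K$ and $\|e\|=1$,

$$\langle Qe,e\rangle\ge-c(\mu(y))\,|\langle G,e\rangle|. \tag{4.3}$$

This is clear if $Q$ is positive definite. Otherwise, let $e_0$ be the projection of $e$ onto $G^\perp$. A quasiconvex function on an open interval has no strict local maximum, so $\langle Qe_0,e_0\rangle\ge0$. Consequently,

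$$\langle Qe,e\rangle\ge\langle Q(e-e_0),e+e_0\rangle\ge-2\|Q\|\,\frac{|\langle G,e\rangle|}{\|G\|},$$

which gives (4.3).

Along a unit-speed segment, put $\psi(s)=f(x,y(s))$ and $\tilde c(s)=c(\mu(y(s)))$. The function $\omega(s)=\exp(-\int_0^s\tilde c\,\operatorname{sign}\psi')$ satisfies (4.1). By (4.3), the Lipschitz function $\psi'/\omega$ has derivative $(\psi''+\tilde c|\psi'|)/\omega\ge0$ a.e. Thus $f(x,\cdot)$ is $c$-convexifiable, and Theorem 4.1 applies. □

Assumption (c) cannot be omitted, even for monotone polynomial bifunctions.

**Example 4.3.** Let $K=[0,1]$ and $f(x,y)=(y-x)^3$. Each $f(x,\cdot)$ is explicitly quasiconvex, and $S=\{0\}$. Let $\nu:R\to R$ be any convex function whose smallest minimizer $a$ on $K$ is positive, and use it in (1.2). Condition **(H)** holds because $K$ is compact.

If $z$ does not minimize $\nu$ on $K$, then for small $s>0$,

$$f_\varepsilon(z,z+s(a-z))\le s^3-\varepsilon s[\nu(z)-\nu(a)]<0.$$

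If $z$ minimizes $\nu$ on $K$, then $f_\varepsilon(z,0)\le-a^3+\varepsilon[\nu(0)-\nu(a)]$. Hence $Z_\varepsilon=\emptyset$ for all small $\varepsilon$. In this example, a finite convex regularizer can work only if the solution already minimizes it.

## 5. Balanced regularization

Example 4.3 shows that (1.2) must be modified to cover all explicitly quasiconvex bifunctions. We return to a general space $E$ and replace **(V)** by the property in Lemma 2.3(a).

**(N)** *If $x,u\in K$, $P(x)\ne\emptyset$ and $f(x,u)\le0$, then $P(x)\cap W_t\ne\emptyset$ for every $t>\mu(u)$.*

This holds if every $f(x,\cdot)$ is explicitly quasiconvex and $\mu$ is upper semicontinuous on segments, as every convex $\mu$ is. Indeed, let $y\in P(x)$. The open segment between $u$ and $y$ then lies in $P(x)$, and its points near $u$ lie in $W_t$. This segment property is the one used for existence results in Refs. [4], [7].

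Condition **(N)** cannot simply be dropped. For $K=[0,\infty)$, $\mu(y)=y^2$ and $f(x,y)=\min\{0,x+1-y\}$, conditions **(A)** and **(H)** hold, but $S=\emptyset$.

For $x\in\Gamma$, define the gains from raising and from lowering the regularizer:

$$\gamma^+_\varepsilon(x)=\sup\{-f_\varepsilon(x,y)\mid y\in K,\ \mu(x)\le\mu(y)<\mu(x)+1\},$$

$$\gamma^-_\varepsilon(x)=\sup\{-f_\varepsilon(x,y)\mid y\in M(x)\cup\{x\}\}.$$

Both are nonnegative. Since $f(x,\cdot)\ge0$ on $M(x)$,

$$\gamma^-_\varepsilon(x)\le\varepsilon[\mu(x)-m]. \tag{5.1}$$

At a solution of (1.2), both gains vanish. We shall ask only that they balance, by analogy with the Maxwell construction and with ironing (Ref. [18]). To allow for jumps of the gains, set

$$\Gamma_\varepsilon^+=\{x\in\Gamma\mid\gamma_\varepsilon^+(x)\ge\gamma_\varepsilon^-(x)\},\qquad \Gamma_\varepsilon^-=\{x\in\Gamma\mid\gamma_\varepsilon^+(x)\le\gamma_\varepsilon^-(x)\}.$$

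The set of *balanced solutions* is

$$B_\varepsilon=\operatorname{cl}\Gamma_\varepsilon^+\cap\operatorname{cl}\Gamma_\varepsilon^-,$$

with closures taken in $K$. The definition does not involve the number $r$.

**Theorem 5.1.** Assume **(A)**, **(H)** and **(N)**. Then:

(i) $S\cap W_r\ne\emptyset$;

(ii) for every $\varepsilon>0$, the set $B_\varepsilon$ is nonempty and compact, and $Z_\varepsilon\subset B_\varepsilon\subset W_r$;

(iii) if $\varepsilon_k\to0$ and $z^k\in B_{\varepsilon_k}$, then $\{z^k\}$ has cluster points, and all of them belong to $S\cap W_r$;

(iv) if **(V)** also holds, in particular if $\mu$ and all $f(x,\cdot)$ are convex, then $B_\varepsilon=Z_\varepsilon$ for every $\varepsilon>0$.

*Proof.* (ii) The inclusion $Z_\varepsilon\subset B_\varepsilon$ is clear. Let $x\in\Gamma\setminus W_r$, and take $u$ from **(H)**. If $P(x)$ were nonempty, **(N)** with $\mu(u)<t<\mu(x)$ would give a point of $P(x)\cap M(x)$. Hence

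$$\Gamma\setminus W_r\subset S. \tag{5.2}$$

For such $x$ we have $\gamma^+_\varepsilon(x)=0$, while $\gamma_\varepsilon^-(x)>0$ by (2.3). It follows that $\operatorname{cl}\Gamma^+_\varepsilon\subset W_r$. Thus $B_\varepsilon$ is a compact subset of $W_r$.

Suppose that $B_\varepsilon=\emptyset$, and fix $\rho>r$. The closed sets $C_1=\operatorname{cl}\Gamma_\varepsilon^+$ and $C_2=W_\rho\cap\operatorname{cl}\Gamma_\varepsilon^-$ are disjoint, and their union is $\Gamma\cap W_\rho$. If $x\in C_1$, then $x\notin\Gamma_\varepsilon^-$, so $\gamma_\varepsilon^+(x)>0$ and $P(x)\neq\emptyset$. By **(N)** with $u=x$, we get $P(x)\cap W_\rho\ne\emptyset$. If $x\in C_2$, then $x\notin\Gamma_\varepsilon^+$, so $\gamma^-_\varepsilon(x)>0$ and $M(x)\ne\emptyset$. This contradicts Proposition 2.4.

(iii) We first show that every $z\in B_\varepsilon$ satisfies

$$f(z,y)\ge-\varepsilon[\mu(y)-m]\quad\text{whenever }\mu(y)<\mu(z)+1. \tag{5.3}$$

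For fixed $y$, the points $z$ that violate (5.3) form an open set. It therefore suffices to consider $z\in\Gamma_\varepsilon^-$. If $\mu(y)<\mu(z)$, then $f(z,y)\ge0$. Otherwise, by (5.1),

$$-f_\varepsilon(z,y)\le\gamma^+_\varepsilon(z)\le\gamma^-_\varepsilon(z)\le\varepsilon[\mu(z)-m],$$

which is (5.3).

By (ii), $\{z^k\}$ has cluster points, and they lie in $W_r$. Suppose that one of them, $\bar z$, is not in $S$. By **(N)** with $u=\bar z$, there are $y\in K$ and $\delta>0$ with $f(\bar z,y)<-\delta$ and $\mu(y)<\mu(\bar z)+1$. Both inequalities persist near $\bar z$, so they hold at $z^k$ for infinitely many $k$. This contradicts (5.3). Assertion (i) follows from (ii) and (iii).

(iv) By (5.2), we have $O_\varepsilon^+\subset W_r$. Hence $O^+_\varepsilon\cap O_\varepsilon^-=\emptyset$ by Lemma 2.3(b). By definition, $\gamma_\varepsilon^-(x)>0$ exactly when $x\in O^-_\varepsilon$, and $\gamma^+_\varepsilon(x)>0$ implies $x\in O_\varepsilon^+$.

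Conversely, let $x\in O_\varepsilon^+$, and take $y\in P(x)$ with $f_\varepsilon(x,y)<0$. Then $\mu(y)\ge\mu(x)$. If $\mu(y)<\mu(x)+1$, then $\gamma_\varepsilon^+(x)>0$. Otherwise, the convex function (2.4) satisfies $h(\mu(x))\le0$ and $h(\mu(y))<0$, so $h(\mu(x)+\frac12)<0$. This gives a point $y'$ with $\mu(y')\le\mu(x)+\frac12$ and $f(x,y')<-\varepsilon/2$. Since $x\in\Gamma$, we have $\mu(y')\ge\mu(x)$, and again $\gamma^+_\varepsilon(x)>0$.

Thus $\gamma_\varepsilon^+>0=\gamma_\varepsilon^-$ on $O^+_\varepsilon$, and $\gamma_\varepsilon^->0=\gamma_\varepsilon^+$ on $O^-_\varepsilon$. These two sets are open in the closed set $\Gamma$, so neither meets $B_\varepsilon$. Now (2.2) gives $B_\varepsilon\subset Z_\varepsilon$. □

Balanced solutions also retain the selection property of Tikhonov regularization, which is known for convex pseudomonotone EPs; see Ref. [11]. Recall that $f$ is *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$.

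**Corollary 5.2.** Assume **(A)** and **(N)**, let $f$ be pseudomonotone, and let $S\ne\emptyset$. Then every $B_\varepsilon$ is nonempty. If $\varepsilon_k\to0$ and $z^k\in B_{\varepsilon_k}$, then every cluster point of $\{z^k\}$ minimizes $\mu$ over $S$. If this minimizer is unique, the whole sequence converges to it.

*Proof.* The set $S$ is closed in $K$, so $\mu$ attains its minimum over $S$ at some point $x^*$. By pseudomonotonicity, $f(x,x^*)\le0$ for all $x\in K$. Hence **(H)** holds with $r=\mu(x^*)$ and $u=x^*$. Apply Theorem 5.1 and the compactness of $W_r$. □

**Remark 5.3.** For continuous data, the closures in the definition of $B_\varepsilon$ are unnecessary. More precisely, assume **(A)**, and let $E$ be Euclidean, $f$ continuous, and $\mu:E\to R$ convex. Writing $[s]_+=\max\{s,0\}$, we have for $x\in\Gamma$

$$\gamma_\varepsilon^+(x)=\max_{y\in W_{\mu(x)+1}}\{-f(x,y)-\varepsilon[\mu(y)-\mu(x)]_+\},$$

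$$\gamma_\varepsilon^-(x)=\max_{y\in W_{\mu(x)+1}}\{\varepsilon[\mu(x)-\mu(y)]-[f(x,y)]_+\}.$$

The compact sets $W_t$ depend continuously on $t>m$, so both gains are continuous on $\Gamma$. Balanced solutions are then exactly the efficient points that satisfy the scalar equation $\gamma^+_\varepsilon(z)=\gamma^-_\varepsilon(z)$.

In Example 4.3, take $\mu(y)=1-y$. Then $\Gamma=[0,1]$, and

$$\gamma^+_\varepsilon(z)=[z^3-\varepsilon z]_+,\qquad \gamma^-_\varepsilon(z)=\max_{0\le s\le1-z}(\varepsilon s-s^3).$$

For $0<\varepsilon\le1/3$, the usual perturbed problem has no solution, whereas $B_\varepsilon$ consists of the single point $2\sqrt{\varepsilon/3}$. This point tends to the solution $0$.
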